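# AUTOMATIC DIFFERENTIATION AND FALSE LIMITS OF ITERATIVE PROCESSES

Claude

*Autonomous unpublished manuscript*

We ask whether the derivatives produced by automatic differentiation along a convergent iterative process can settle on a false value. For a large class of processes, we show that this happens only on a null set of parameters. These processes converge at a uniformly linear rate to a continuously differentiable solution, and their iteration maps are smooth on the scale of the current error. The maps need not be differentiable at the solution, and no contraction or spectral condition is imposed on their derivatives. At almost every parameter, the computed derivatives of the whole state converge to the right limit if and only if their successive differences tend to zero. If the differences are merely bounded, the arithmetic means converge to the right limit.

Newton's method can behave in the opposite way at a singular root. We construct polynomial systems with a unique real solution, together with initial iterates, for which the method converges linearly while its derivatives converge almost everywhere to a polynomial prescribed in advance. Whether this happens for a given system and initial iterate is undecidable.

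Key words: automatic differentiation, iterative process, stopping criterion, Newton's method, undecidability.

## 1 Introduction

Automatic differentiation obtains the derivatives of a program by applying the chain rule to the instructions that the program executes; see [10]. Suppose that the program runs an iterative process depending on parameters $u\in\mathbb R^p$, and that its iterates converge:

$$y_k(u)\to y_*(u)\in\mathbb R^q. \tag{1}$$

Given a direction $v\in\mathbb R^p$, the differentiated program computes $\delta_k=y_k'(u)\cdot v$. Its user hopes that

$$\delta_k\to y_*'(u)\cdot v. \tag{2}$$

Gilbert [7] proved that (1) implies (2) for a smooth iteration $y_{k+1}=\Phi(y_k,u)$ whose Jacobian $\Phi_y'$ at the solution has spectral radius less than one. This covers Newton's method at a regular root. The result has been extended to the reverse mode [5], secant methods [9], nonstationary iterations [1, 15], and nonsmooth iterations [3]. These extensions also rest on a contraction property of the linearized iteration, or of its leading part.

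Many solvers have no such property. Their step sizes are quotients of quantities that vanish at the solution, so that $\Phi$ is not differentiable there, and (2) can fail. For example, apply the gradient method with Polyak's step size [17] to $(y_1^2+\kappa y_2^2)/2$, starting from $(1,u)$. At $u=0$ the iterates are $(2^{-k},0)$. Their derivatives are $(0,(1-\kappa/2)^k)$, and are unbounded when $\kappa>4$. See [11] for the difficulties met with Krylov solvers.

A failure of this kind is at least visible. The dangerous one, also mentioned in [7], is that $\delta_k$ converges to something else. The stopping criterion proposed there for the differentiated program compares two successive derivatives. Its asymptotic form is

$$\delta_{k+1}-\delta_k\to0. \tag{3}$$

A differentiator can apply this test without knowing which equation is being solved, unlike the residual test of [9]. Its justification in [7], however, needs $\Phi$ to be smooth at the solution and $I-\Phi_y'$ to be nonsingular. Our question is whether (3) implies (2) when these assumptions are lost.

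Programs with piecewise constant output, such as bisection or table lookups [12], satisfy (3) and violate (2). For processes given by smooth formulas, the example in [7] has a false limit at a single parameter. We know of no result that either excludes or exhibits false limits on a set of positive measure for the solvers just described, or for Newton's method at a singular root.

In Section 2, Theorem 1 shows that (2) and (3) are equivalent at almost every parameter under three assumptions: the solution is continuously differentiable, the convergence is uniformly linear, and the iteration maps are smooth on the scale of the error. It also shows that bounded derivatives are correct on average.

In Section 3, Theorem 2 shows that the last assumption cannot be dropped, even for Newton's method on a polynomial system with a unique real root. When the root is singular and the initial iterate is suitably chosen, the iterates and their derivatives can both converge at a geometric rate, with a false limit at almost every parameter. The search for a way of recognizing correctly differentiated processes, which motivated [7], therefore has a limit: no algorithm can do it for these Newton processes. Section 4 applies Theorem 1 to some standard solvers.

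## 2 A Class of Self-Validating Iterative Processes

Let $\Omega\subset\mathbb R^p$ be open, let $y_0:\Omega\to\mathbb R^q$ be of class $C^\infty$, and let $y_*:\Omega\to\mathbb R^q$ be of class $C^1$. We consider the process

$$y_{k+1}(u)=\Phi_k(y_k(u),u),\qquad k\ge0, \tag{4}$$

where each $\Phi_k$ is $C^\infty$ on an open subset of $\mathbb R^q\times\mathbb R^p$. This subset need not contain $(y_*(u),u)$. Norms are Euclidean, $|\cdot|$ denotes the Lebesgue measure of a set, and we write

$$e_k=y_k-y_*,\qquad \varepsilon_k=\|e_k\|,\qquad z_k(u)=(y_k(u),u).$$

Let $A$ be the set of parameters $u$ at which all the iterates are defined, all the $\varepsilon_k$ are positive, and the following two conditions hold. The constants $C\ge1$, $\rho\in(0,1)$ and $C_i$ may depend on $u$.

The first condition is that the convergence is *uniformly linear*:

$$\varepsilon_{k+m}\le C\rho^m\varepsilon_k,\qquad k,m\ge0. \tag{5}$$

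This holds in particular when the convergence is Q-linear in some norm.

The second condition is that the maps are *smooth on the scale of the error*. By this we mean that, for every $k$, the map $\Phi_k$ is defined on the open ball with center $z_k(u)$ and radius $\varepsilon_k/C$, and satisfies there

$$\|\Phi_k^{(i)}\|\le C_i\,\varepsilon_k^{\,1-i},\qquad i\ge1. \tag{6}$$

This is how a function behaves when it is homogeneous of degree one in the error. The constant $C_1$ may be arbitrarily large.

**Theorem 1.** *Fix $v\in\mathbb R^p$ and let $\delta_k=y_k'(u)\cdot v$. For almost every $u\in A$, the following hold:*

(*i*) *if the sequence $\{\delta_{k+1}-\delta_k\}$ is bounded, then $\{\delta_k\}$ is bounded and*
$$\frac1N\sum_{k<N}\delta_k\to y_*'(u)\cdot v;$$

(*ii*) *$\delta_k\to y_*'(u)\cdot v$ if and only if $\delta_{k+1}-\delta_k\to0$.*

The proof looks at $y_k$ on an interval of parameters that shrinks with the error. Shrinking keeps one derivative of high order under control, and interpolation controls the lower ones. This device comes from Yomdin's work on entropy [18]; Burguet [4] has applied that theory to sets of positive measure. We finish with a dyadic martingale argument, of the kind used for Bloch functions [14]. The interpolation inequality that we need is elementary.

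**Lemma 1.** *For every $r\ge2$ there is a constant $K_r\ge1$ with the following property. Let $I$ be a closed interval of length $2h$, let $E\subset I$ satisfy $|E|\ge h$, and let $w:I\to\mathbb R^q$ be of class $C^r$. If $\|w'\|\le a$ on $E$ and $\|w^{(r)}\|\le ah^{1-r}$ on $I$, then $\|w^{(i)}\|\le K_r\,ah^{1-i}$ on $I$ for $1\le i\le r$.*

**Proof.** By scaling and projecting, we may assume that $h=a=1$ and that $w$ is scalar. The set $E$ contains $r-1$ points at mutual distances at least $1/(2r)$, since otherwise $r-2$ intervals of length $1/r$ would cover it. Let $\pi$ be the polynomial of degree at most $r-2$ that interpolates $w'$ at these points. It is bounded on $I$, together with its derivatives, in terms of $r$ only.

By Rolle's theorem, each derivative of $w'-\pi$ of order $0,\dots,r-2$ vanishes somewhere in $I$. The derivative of order $r-1$ is bounded by $1$. Successive integrations give the result. □

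**Proof of Theorem 1.**

*Step 1: reduction.* The sets involved are Borel sets. By Fubini's theorem on the lines parallel to $v$, we may assume that $p=1$ and $v=1$.

Both assertions concern only those $u\in A$ at which the differences are bounded. Up to a null set, these points form a countable union of compact sets $E$ with the following properties:

- $E$ lies in the interior of a compact interval $\Omega_0\subset\Omega$;
- conditions (5) and (6), the latter for $i\le r$, hold on $E$ with common constants, where $r\ge2$ satisfies
$$(C_1+1)\lambda^{2r-3}\le1,\qquad \lambda:=\rho^{1/3}; \tag{7}$$
- for some constant $M$,
$$\|y_{k+1}'-y_k'\|\le M\quad\text{on }E,\qquad k\ge0. \tag{8}$$

We fix such a set $E$. On it we define $\sigma_k=\sup_{m\ge0}\rho^{-m}\varepsilon_{k+m}$, so that

$$\varepsilon_k\le\sigma_k\le C\varepsilon_k,\qquad \sigma_{k+1}\le\lambda^3\sigma_k.$$

We set $a=(1-\lambda)/(4K_r)$ and choose $\mu\ge1$ so large that $a\mu\ge M$, that $1+M/\mu\le1/\lambda$, and that $\|y_*'\|\le\mu$ on $\Omega_0$.

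*Step 2: the iterates are regular near a density point.* Let $u\in E$ be a density point of $E$. For a small $\kappa>0$, we put

$$\mu_k=\mu+\|y_k'(u)\|,\qquad h_k=\frac{\kappa\,\sigma_k(u)}{\mu_k},\qquad I_k=[u-h_k,u+h_k].$$

By (8), $\mu_k\le\mu_{k+1}/\lambda$. Therefore $h_{k+1}\le\lambda^2h_k$, and

$$\mu_kh_k^{1-i}\le\lambda^{2i-3}\mu_{k+1}h_{k+1}^{1-i},\qquad i\ge2. \tag{9}$$

We take $\kappa\le1/(4C^2)$ so small that $I_0\subset\Omega_0$, that $|E\cap[u-h,u+h]|\ge h$ for all $h\le h_0$, and that $\|y_0^{(i)}\|\le a\mu_0h_0^{1-i}$ on $I_0$ for $2\le i\le r$. One more restriction on $\kappa$, independent of $k$ and $u$, appears below.

We show by induction that $y_k$ is defined and smooth on $I_k$, with

$$\|y_k^{(r)}\|\le a\mu_kh_k^{1-r}\quad\text{on }I_k. \tag{10}$$

This is true for $k=0$. Suppose that it is true up to the index $k$. For $1\le j\le k$, let $w=y_j-y_{j-1}$. By (8), $\|w'\|\le2a\mu_j$ on $E\cap I_j$. By (9) and (10), $\|w^{(r)}\|\le2a\mu_jh_j^{1-r}$ on $I_j$. Lemma 1 gives $\|w^{(i)}\|\le2K_ra\mu_jh_j^{1-i}$ on $I_j$. We add these bounds to the bound for $y_0$, and use (9) to sum a geometric series:

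$$\|y_k^{(i)}\|\le\tfrac12\,\mu_kh_k^{1-i}\quad\text{on }I_k,\qquad 2\le i\le r. \tag{11}$$

The case $i=2$ shows that, on $I_k$,

$$\|y_k'-y_k'(u)\|\le\tfrac12\mu_k,\qquad \|z_k'\|\le2\mu_k,\qquad \|e_k'\|\le2\mu_k. \tag{12}$$

Since $2\mu_kh_k=2\kappa\sigma_k(u)\le\varepsilon_k(u)/(2C)$, the curve $z_k(I_k)$ lies in the ball on which (6) holds at $u$. Thus $y_{k+1}=\Phi_k\circ z_k$ is smooth on $I_k$.

By the chain rule, $y_{k+1}^{(r)}$ is the sum of $\Phi_k'\cdot(y_k^{(r)},0)$ and of terms

$$\Phi_k^{(j)}\cdot\big(z_k^{(i_1)},\dots,z_k^{(i_j)}\big),\qquad j\ge2,\quad i_1+\dots+i_j=r,$$

whose number depends only on $r$. By (6), (11) and (12), each of these terms has norm at most

$$C_j\,\varepsilon_k(u)^{1-j}(2\mu_k)^jh_k^{j-r}\le2C_j(2C\kappa)^{j-1}\mu_kh_k^{1-r}.$$

For small $\kappa$, their sum is at most $a\mu_kh_k^{1-r}$. Hence $\|y_{k+1}^{(r)}\|\le(C_1+1)a\mu_kh_k^{1-r}$ on $I_k$. With (7) and (9), this proves (10) for $k+1$.

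Consequently, (11) and (12) hold for every $k$. The last bound in (12) also gives

$$\frac{\sigma_k(u)}{2C}\le\varepsilon_k(s)\le2\sigma_k(u),\qquad s\in I_k. \tag{13}$$

*Step 3: later derivative errors have a small integral.* We first find a constant $L\ge1$ such that

$$\|z_{j+1}(s)-z_{j+1}(s')\|\le L\,\|z_j(s)-z_j(s')\|,\qquad s,s'\in E,\quad j\ge0. \tag{14}$$

Let $D=\|z_j(s)-z_j(s')\|$, and suppose that $\varepsilon_j(s)\ge\varepsilon_j(s')$. If $D<\varepsilon_j(s)/C$, then (6) gives $\|y_{j+1}(s)-y_{j+1}(s')\|\le C_1D$. Otherwise we use $\|y_{j+1}-y_j\|\le(1+C)\varepsilon_j$ at both points, and obtain the bound $D+2C(1+C)D$. Since $|s-s'|\le D$, (14) follows.

By (12) and (14), the restriction of $e_{k+m}$ to $E\cap I_k$ has Lipschitz constant at most $3L^m\mu_k$. By (5) and (13), its norm is at most $2C\rho^m\sigma_k(u)$.

Let $E'\subset E$ be compact and let $J\subset I_k$ be an interval. We extend $e_{k+m}$ from $E'\cap\bar J$ affinely across the gaps of this set. The extension has the same Lipschitz constant, and its derivative equals $e_{k+m}'$ almost everywhere on $E'\cap J$. Integrating this derivative between the extreme points of $E'\cap\bar J$, we get

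$$\Big\|\int_{E'\cap J}e_{k+m}'\Big\|\le4C\rho^m\sigma_k(u)+3L^m\mu_k\,|J\setminus E'|. \tag{15}$$

*Step 4: the derivatives are bounded.* For $s\in E\cap I_k$, (8) and (12) give

$$\|e_{k+m}'(s)-y_k'(u)\|\le mM+\tfrac12\mu_k+\mu.$$

We average over $E\cap I_k$, whose measure is at least $h_k$, and apply (15) with $E'=E$ and $J=I_k$. As $u$ is a density point, we find, for fixed $m$ and $k\to\infty$,

$$\mu_k-\mu=\|y_k'(u)\|\le mM+\mu+\Big(\frac12+\frac{4C\rho^m}{\kappa}+o(1)\Big)\mu_k.$$

Choosing $m$ with $4C\rho^m/\kappa\le1/4$ shows that $\{\mu_k\}$ is bounded.

*Step 5: partitions adapted to the error.* Up to a null set, $E$ is a countable union of compact sets $E'$ of density points on which one value of $\kappa$ can be used and on which $\mu_k\le\bar\mu$ for all $k$. We fix such a set, and put $c=\kappa/\bar\mu$ and $K=\bar\mu^2/(2\kappa)$. For $u\in E'$, the interval $I_k$ contains all points within $c\,\sigma_k(u)$ of $u$, and (11) gives

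$$\|y_k''\|\le K/\sigma_k(u)\quad\text{on }I_k. \tag{16}$$

Let $0<\theta\le c/2$, with $\theta\sigma_0<1$ on $E'$. Let $X$ be a finite union of intervals $[n,n+1)$, $n\in\mathbb Z$, that contains $E'$. Call a dyadic interval $J\subset X$ *$k$-small* if $|J|\le1$ and $|J|\le\theta\sigma_k(s)$ for all $s\in E'\cap J$.

The function $\varepsilon_k$ is continuous and positive on $E'$, so the maximal $k$-small intervals form a finite partition of $X$. This partition is refined when $k$ increases, because $\sigma_k$ decreases. We denote by $P_k$ the operator that averages a function over each of its intervals.

Let $J$ be the interval of the $k$th partition that contains a point $u\in E'$. Its dyadic parent lies in $I_k$ and is not $k$-small. The parent therefore contains a point $s\in E'$ with $\theta\sigma_k(s)<2|J|$. Using (13), we obtain

$$\frac{\theta\sigma_k(u)}{4C}\le|J|\le\theta\sigma_k(u). \tag{17}$$

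Define $\xi_k=e_k'$ on $E'$ and $\xi_k=0$ elsewhere. These functions are uniformly bounded. Let $u\in E'$ be a density point of $E'$, so that $|J\setminus E'|/|J|\to0$ as $k\to\infty$. From (16), (17) and the continuity of $y_*'$, we get

$$\limsup_{k\to\infty}\|\xi_k(u)-P_k\xi_k(u)\|\le K\theta. \tag{18}$$

From (15) and (17), we get, for each fixed $m$,

$$\limsup_{k\to\infty}\|P_k\xi_{k+m}(u)\|\le16C^2\rho^m/\theta. \tag{19}$$

*Step 6: conclusion.* For $k\ge m$, we write

$$\xi_k=(\xi_k-P_k\xi_k)+d_k+P_{k-m}\xi_k,\qquad d_k:=P_k\xi_k-P_{k-m}\xi_k.$$

The functions $d_k$ are uniformly bounded, and $d_k$ and $d_l$ are orthogonal in $L^2(X)$ when $|k-l|\ge m$. The squared $L^2$ norm of $N^{-1}\sum_{m\le k<N}d_k$ is therefore $O(1/N)$. These means tend to zero almost everywhere along $N=n^2$, and then along all $N$ by boundedness. With (18) and (19), this gives

$$\limsup_{N\to\infty}\Big\|\frac1N\sum_{k<N}e_k'(u)\Big\|\le K\theta+16C^2\rho^m/\theta$$

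for almost every $u\in E'$. We let $m\to\infty$, and then $\theta\to0$ along a sequence. This proves (*i*).

In (*ii*), only the sufficiency of (3) needs a proof. By Egorov's theorem, the points of $E$ at which (3) holds are covered, up to a null set, by countably many sets $E'$ as above on which (3) holds uniformly. For such a set, $P_k\xi_k-P_k\xi_{k+m}\to0$ uniformly. Then (18) and (19) give

$$\limsup_{k\to\infty}\|e_k'(u)\|\le K\theta+16C^2\rho^m/\theta$$

at the density points of $E'$, and we conclude as before. □

All the behaviors allowed by the theorem occur. Identify $\mathbb R^2$ with $\mathbb C$, and take $\Phi(y)=\rho y^2/|y|$ and $y_0=e^{iu}$. Conditions (5) and (6) hold with $y_*=0$, and

$$y_k'(u)=i(2\rho)^k\exp(i2^ku).$$

The derivatives converge to zero if $\rho<1/2$ and are unbounded if $\rho>1/2$. If $\rho=1/2$, they have modulus one, and only their means tend to zero almost everywhere. In this last case, $y_k'(u)$ is eventually equal to $i$ whenever $u/2\pi$ is a dyadic rational. The exceptional set of the theorem can thus be dense.

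Condition (5) cannot be replaced by mere convergence, even if $\Phi$ is $C^\infty$ at the solution. Let $\varphi_N$ be a smoothed sawtooth of period $1/N$, such that $|\varphi_N|\le1/N$, $\varphi_N'=1$ on $[0,1]$ outside a set of measure $O(N^{-2})$, and each derivative is bounded by a power of $N$. Let $\alpha\in C_c^\infty(-1,1)$ have integer translates that sum to one. For $0<t<1$, put

$$\Psi(t,u)=\sum_{N\ge1}\alpha(1/t-N)\,\varphi_N(u),\qquad t^+=t-\exp(-1/t),$$

$$\Phi(t,e,u)=\big(t^+,\ e+\Psi(t^+,u)-\Psi(t,u)\big).$$

The derivatives of $\Psi$ grow at most like powers of $1/t$. Hence $\Phi$ remains $C^\infty$ when it is extended by $(t,e)$ for $t\le0$. Starting from $t_0=1/2$ and $e_0=\Psi(t_0,u)$, the iterates $(t_k,\Psi(t_k,u))$ tend to zero uniformly. By the Borel–Cantelli lemma, their derivatives are eventually equal to $(0,1)$ for almost every $u\in[0,1]$.

## 3 The Case of Newton's Method

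We now consider Newton's method for a system $F(y,u)=0$ with one real parameter:

$$y_{k+1}=y_k-F_y'(y_k,u)^{-1}F(y_k,u). \tag{20}$$

When the iterates converge to a regular root, their derivatives converge to the right limit [7]. The next result shows what can happen at a singular root.

Its statement involves *two-counter machines*. Such a machine is a finite list of instructions, each of which increments a counter, or tests a counter for zero and decrements it if possible, and then jumps to a prescribed instruction. One instruction is designated as halting. Whether a given machine halts when started with empty counters is undecidable [16].

**Theorem 2.** *From two polynomials $f,g\in\mathbb Q[u]$ and a two-counter machine, one can compute an integer $q$, a polynomial map $F:\mathbb R^q\times\mathbb R\to\mathbb R^q$, and a rational map $y_0:\mathbb R\to\mathbb R^q$ without real poles, both with rational coefficients, that have the following properties. Here $\rho=19/20$.*

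(*i*) *For every $u$, the only real solution of $F(y,u)=0$ is $y_*(u)=(f(u),0,\dots,0)$. It is singular.*

(*ii*) *For every $u\in[-1,1]$, the iterates* (20) *are well defined, and $\|y_k(u)-y_*(u)\|/\rho^{k+1}\to1$ uniformly in $u$.*

(*iii*) *If the machine does not halt, then $y_k'\to y_*'$ uniformly on $[-1,1]$.*

(*iv*) *If the machine halts, then $y_k'(u)=(g(u),0,\dots,0)+O(\rho^k)$ for almost every $u\in[-1,1]$.*

For instance, take $f(u)=u$, $g=-1$, and a machine that halts at once. The first unknown converges to $u$, while its computed derivative converges to $-1$ for almost every $u$.

The proof uses the fact that Newton's method can reproduce a given rational iteration on a paraboloid.

**Lemma 2.** *Let $p(b,u)\in\mathbb R^m$ and $d(b,u)\in\mathbb R$ be polynomial in $(b,u)\in\mathbb R^m\times\mathbb R$, and suppose that $p(b,u)=0$ if and only if $b=0$. With one more unknown $w$, put $\nu=w-\|b\|^2$ and $\Pi=\|p\|^2$, and define*

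$$F_0=\Big(\Pi^2-\nu\big(\tfrac12d^2\Pi+2d\,\Pi_b'\cdot p\big)\Big)^2+\nu^2,\qquad F_i=b_iF_0-\nu\,\Pi^3d\,p_i\quad(1\le i\le m).$$

*Then $(b,w)=(0,0)$ is the only real zero of $F(\cdot,u)$, and it is singular. If $b\ne0$ and $d(b,u)\ne0$, the Newton step from $(b,\|b\|^2)$ is well defined and leads to $(b^+,\|b^+\|^2)$, where $b^+=b+p/d$.*

**Proof.** The function $F_0$ vanishes exactly when $\nu=0$ and $\Pi=0$, that is, at the origin. The other components vanish there too. So does the gradient of $F_0$, since $F_0\ge0$.

Now take a point with $\nu=0$, $b\neq0$ and $d\ne0$. At this point $F_0=\Pi^4\neq0$. Let $\Delta=p/d$, and let $s=(\Delta,\|b+\Delta\|^2-\|b\|^2)$ be the announced step. Primes denote derivatives with respect to $(b,w)$. We have $\nu'\cdot s=\|\Delta\|^2=\Pi/d^2$. Therefore

$$F_0'\cdot s=2\Pi^2\Big(\frac{2\Pi\,\Pi_b'\cdot p}{d}-\frac{\Pi^2}2-\frac{2\Pi\,\Pi_b'\cdot p}{d}\Big)=-F_0,$$

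$$F_i'\cdot s=\Delta_i\Pi^4-b_iF_0-\Pi^4p_i/d=-F_i.$$

It remains to show that $F'$ is nonsingular. Let $\eta=(\eta_b,\eta_w)$ be in its kernel. The equations for $i\ge1$ give $\eta_b=(\nu'\cdot\eta)\,\Delta/\|\Delta\|^2$. A vector $\eta$ is determined by $\eta_b$ and $\nu'\cdot\eta$, so $\eta$ is a multiple of $s$. Since $F_0'\cdot s\ne0$, this multiple is zero. □

We must now build a rational iteration whose output is a sawtooth of vanishing amplitude and unit slope. We first describe it with exact zero tests, which we then replace by rational functions. Simulations of machines by smooth maps are classical [13, 8]. Here the computation is restarted at every power of two, which prevents the errors of the replacement from accumulating.

**Proof of Theorem 2.** We number the iterations from $k=1$ and shift the index at the end. Throughout, $u\in[-1,1]$.

*Step 1: the clock and the machine.* Let $\chi(x)=1$ if $x=0$, and $\chi(x)=0$ otherwise. We use an integer vector $n=(n^0,n^1,n^2,n^3)$. Here $n^0$ is the time of the next restart, $n^1\in\{1,\dots,\ell\}$ is the current instruction, and $n^2,n^3$ are the counters. The instruction $\ell$ is the halting one and changes nothing.

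A step of the machine has the form $n\mapsto n+V$. The vector $V$ has $V^0=0$ and is polynomial in $\chi(n^1-1),\dots,\chi(n^1-\ell),\chi(n^2),\chi(n^3)$. Starting from $n_1=(1,1,0,0)$, we put

$$T_k=\chi(n_k^0-k),\qquad H_k=\chi(n_k^1-\ell),\qquad n_{k+1}=(1-T_k)(n_k+V)+T_k\,(2k,1,0,0). \tag{21}$$

Then $T_k=1$ exactly when $k$ is a power of two. We call these indices *ticks*. If the machine does not halt, $H_k=0$ for all $k$. If it halts, $H_k=1$ at all sufficiently large ticks.

*Step 2: the sawtooth.* Let $\phi_k=2^{k+1}\arctan u$, $c_k=\cos\phi_k$ and $s_k=\sin\phi_k$. We have

$$c_1+is_1=\Big(\frac{1+iu}{1-iu}\Big)^2,\qquad c_{k+1}+is_{k+1}=(c_k+is_k)^2.$$

We use three blocks of real variables, all initially zero: $X=(c,s,h,a)$, $Y=(\tilde h,v,\alpha,\gamma,S)$, and a scalar $e$. When $k$ is not a tick, they are updated by the *running map*

$$X\leftarrow\Big(c,\ s,\ h,\ \frac{a(3-a^2)}2\Big),\qquad Y\leftarrow\Big(\tilde h,\ v,\ \frac{\alpha}{1+2\alpha},\ \frac{\gamma(1-\alpha)v^2}{1+v^2},\ S+\gamma\Big),\qquad e\leftarrow e.$$

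When $k$ is a tick, they are updated simultaneously by the *loading map*, in which $\bar v=as/(1+ac)$:

$$X\leftarrow(c_k,s_k,2^{-k},c_k),\qquad Y\leftarrow\Big(h,\ \bar v,\ \frac13,\ \frac{\bar v}{1+\bar v^2},\ 0\Big),\qquad e\leftarrow H_k(1+u^2)\,\tilde hS.$$

In the block $X$, the variable $a$ follows the Newton–Schulz iteration for the sign of $c$. In the block $Y$, after $j$ running steps, $S$ is the sum $S_j(v)$ of the first $j$ terms of Euler's series

$$\arctan v=\sum_{i\ge0}\frac{4^i(i!)^2}{(2i+1)!}\,\frac{v^{2i+1}}{(1+v^2)^{i+1}}.$$

At all times, $|a|\le1$, $ac\ge0$, $|v|\le1$ and $0\le\alpha\le1/3$. All the variables are therefore bounded, and the displayed denominators are at least one. Since $v^2/(1+v^2)\le1/2$, the function $S_j-\arctan$ and its derivative are $O(j2^{-j})$ on $[-1,1]$.

Let $N$ be a power of two. The data loaded into $X$ at the tick $N$ pass to $Y$ at the tick $2N$, and to $e$ at the tick $4N$. Thus

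$$e_k=H_{4N}\,2^{-N}(1+u^2)\,S_{2N-1}\Big(\frac{as_N}{1+ac_N}\Big),\qquad 4N<k\le8N, \tag{22}$$

where $a$ is obtained from $c_N$ by $N-1$ steps of the sign iteration. In particular, $|e_k|\le2\cdot2^{-k/8}$.

To estimate $e_k'$, suppose that

$$|c_N|\ge(8/11)^{N/2}. \tag{23}$$

A step of the sign iteration preserves the sign of $a$ and does not decrease $|a|$. It multiplies $|a|$ by at least $11/8$ as long as $|a|\le1/2$. Hence $|a|\ge1/2$ after $N/2$ steps. The quantity $\frac32(1-|a|)$ is then at most $3/4$, and each further step replaces it by at most its square.

It follows that, in the last two steps, $1-|a|$ is doubly exponentially small in $N$. The same is true of the final derivative $a'$. Indeed, $|c_N'|\le2^{N+1}$, and each step multiplies $a'$ by $\frac32(1-a^2)$. In particular,

$$a-\operatorname{sign}c_N=O(4^{-N}),\qquad a'=O(4^{-N}).$$

If $a$ is replaced by $\operatorname{sign}c_N$, the argument of $S_{2N-1}$ in (22) becomes $\tan(\tilde\phi/2)$, where $\tilde\phi\in(-\pi/2,\pi/2)$ is congruent to $\phi_N$ modulo $\pi$. The arctangent of this argument has derivative $2^N/(1+u^2)$. The preceding estimates therefore give

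$$e_k'=H_{4N}\big(1+O(2^{-N})\big).$$

The set on which (23) fails has measure $O((8/11)^{N/2})$. By the Borel–Cantelli lemma, if the machine halts, then

$$e_k'(u)=1+O(2^{-k/8})\quad\text{for almost every }u. \tag{24}$$

If it does not halt, $e_k$ vanishes identically.

*Step 3: removing the zero tests.* We write the update of the blocks as $(1-T_k)$ times the running map plus $T_k$ times the loading map. Here and in (21), we replace $\chi$, at iteration $k$, by

$$\hat\chi_k(x)=\frac{\theta^k}{\theta^k+x^6},$$

where $\theta\in(0,1/8]$ is a small rational number. The initial values are unchanged, and hats denote the variables of the new process. The constants $C$, $L$, $L_1$ and $L_2$ below do not depend on $k$, $u$ or $\theta$.

If $x$ is within $\theta^{k/3}$ of an integer $j$, then $|\hat\chi_k(x)-\chi(j)|\le64\,\theta^k$. Let $D_k=\|\hat n_k-n_k\|$. As long as $D_k\le\theta^{k/3}$, (21) and $\|n_k\|=O(k)$ give

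$$D_{k+1}\le Ck\theta^k\ \text{ at a tick},\qquad D_{k+1}\le D_k+Ck\theta^k\ \text{ otherwise}.$$

The last tick before $k$ is at least $k/2$. Hence $D_k\le Ck^2\theta^{k/2}$, which is at most $\theta^{k/3}$ for all $k$ if $\theta$ is small. By induction, $\hat T_k$ and $\hat H_k$ are always within $64\,\theta^k$ of $T_k$ and $H_k$. They lie in $[0,1]$ and do not depend on $u$.

Next, fix a neighborhood of the values of the exact blocks, of constant radius, on which the displayed denominators are at least $1/2$. On it, the running and loading maps are bounded, together with their first two derivatives. Let $D_k^1$, $D_k^2$ and $D_k^3$ be the errors in $X$, $Y$ and $e$, and put $D_k^0=0$. The running map acts on each block separately, and the loading map computes each block from the preceding one. As long as the new process stays in the neighborhood, we therefore have, with $\eta_k=C\theta^k$,

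$$D_{k+1}^j\le LD_k^{j-1}+\eta_k\ \text{ at a tick},\qquad D_{k+1}^j\le LD_k^j+\eta_k\ \text{ otherwise}. \tag{25}$$

When these inequalities are followed backward from the index $k$, they end after at most three ticks. Thus

$$D_k^j\le\sum_{k/8\le i<k}L^{k-i}\eta_i. \tag{26}$$

For small $\theta$, this bound is so small that the new process never leaves the neighborhood.

In both processes, the derivatives of the blocks with respect to $u$ are bounded by $L_1^k$. The differences between these derivatives satisfy (25) with $\eta_k=CL_1^k(\theta^k+\max_jD_k^j)$. By (26), they are at most $L_2^k\theta^{k/64}$. We fix $\theta$ so small that

$$|\hat e_k-e_k|\le2^{-k},\qquad|\hat e_k'-e_k'|\le2^{-k}. \tag{27}$$

Let $\zeta_k$ gather $k$, $\theta^k$, $2^{-k}$, $c_k$, $s_k$, $\hat n_k$, $\hat X_k$, $\hat Y_k$ and $\hat e_k$. It obeys a stationary rational recurrence with rational coefficients. For a common denominator $d_0(\zeta,u)$ of this recurrence, the estimates above provide a constant $\Lambda$ such that

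$$\|\zeta_k\|,\quad\|\zeta_k'\|,\quad|d_0(\zeta_k,u)|^{-1}\ \le\ \Lambda^k.$$

*Step 4: making all the variables converge.* Let $t_k=\rho^k$, choose an integer $j$ with $\rho^j\Lambda\le1/2$, and set

$$\beta_k=\big((g-f')(u)\,\hat e_k,\ \ t_k,\ \ t_k^{\,j}\zeta_k\big).$$

The last group of components and its derivative are at most $2^{-k}$ in norm. Since $\zeta_k$ is a rational function of $\beta_k$, we can write

$$\beta_{k+1}=\beta_k+\tilde p(\beta_k,u)/d(\beta_k,u)$$

with polynomials $\tilde p$ and $d$. We take for $d$ the product of $d_0(\zeta,u)$ and a power of the coordinate $t$, so high that $t$ divides $d$ and every component of $\tilde p$. Along the process, $\|\beta_k\|=O(\rho^k)$ because $2^{-1/8}<\rho$, while $1/|d|$ and $\|\beta_k'\|$ grow at most exponentially. All these bounds are uniform in $u$.

We add a last variable, whose role is to make the root unique:

$$\omega_1=0,\qquad\omega_{k+1}=\tau\,\frac{(\|\beta_k\|^2+\omega_k^2)^R}{d(\beta_k,u)}.$$

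Suppose that $|\omega_k|$ and $|\omega_k'|$ are at most $2^{-k}$. Then $|\omega_{k+1}|$ and $|\omega_{k+1}'|$ are at most $\tau C_R(\rho^{2R-1}\Lambda_1)^k$, where $\Lambda_1$ does not depend on $R$ or $\tau$. We choose the integer $R$ large, and then the rational number $\tau>0$ small. By induction, $|\omega_k|$ and $|\omega_k'|$ are at most $2^{-k}$ for all $k$.

The vector $b=(\beta,\omega)$ obeys $b^+=b+p/d$, where

$$p=\big(\tilde p,\ \ \tau\|b\|^{2R}-\omega d\big).$$

We have $p(0,u)=0$, since $t$ divides $\tilde p$. Conversely, suppose that $p(b,u)=0$. The component of $p$ that corresponds to $t$ is $(\rho-1)td$, and $t$ divides $d$, so $d=0$. The last component then gives $b=0$.

*Step 5: conclusion.* We apply Lemma 2 and translate the first unknown by $f(u)$, an operation that commutes with Newton's method. This gives $F$ and proves (*i*). Since $b_k\ne0$ and $d(\beta_k,u)\neq0$, the vectors

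$$y_k=(f(u),0,\dots,0)+\big(b_{k+1},\|b_{k+1}\|^2\big),\qquad k\ge0,$$

are Newton iterates for $F$. Every component of $y_k-y_*$ other than $t_{k+1}$ is $o(\rho^k)$ uniformly, which proves (*ii*). Assertion (*iii*) follows from (27) with $e_k=0$, and (*iv*) follows from (24) and (27).

Finally, the constants used to choose $\theta$, $j$, $R$ and $\tau$ are bounds for explicitly given rational functions and their derivatives. They can be computed from $f$, $g$ and the instructions of the machine, without knowing whether it halts. □

Taking $f(u)=u$ and $g=-1$, and using the undecidability of halting, we obtain the following consequence.

**Corollary.** *No algorithm decides, from a polynomial system and a rational initial iterate with rational coefficients, whether the derivatives of the Newton iterates converge to the derivative of the solution for almost every $u\in[-1,1]$. This remains so if it is promised that the real solution is unique and polynomial in $u$, that the iterates converge to it Q-linearly, and that their derivatives converge almost everywhere.*

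This differs from the undecidability of the convergence of Newton's method in the real number model [2]. Here the data are finite, and convergence is guaranteed with a known rate.

## 4 Implementation Issues

Condition (6) can usually be read from the formulas of a solver. Suppose that $y_*$ is $C^\infty$ and that, near the solution,

$$\Phi(y,u)=y+\Theta\big(y-y_*(u),\,y,\,u\big), \tag{28}$$

where $\Theta(e,y,u)$ is positively homogeneous of degree one in $e$, and is $C^\infty$ for $e$ in an open cone $\Gamma\subset\mathbb R^q\setminus\{0\}$. When $e$ is small and $e/\|e\|$ stays in a compact subset of $\Gamma$, the derivatives of order $i$ of $\Theta$ are $O(\|e\|^{1-i})$. Hence (6) holds along every convergent run whose directions $e_k/\varepsilon_k$ stay in a compact subset of $\Gamma$. The first few iterations only affect the constants. The representation (28) serves in the analysis alone, and the program does not use $y_*$.

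As an example, let $G(x,u)$ be $C^\infty$ and strongly convex in $x$, with minimizer $x_*(u)$ and optimal value $G_*(u)$. With $e=x-x_*(u)$, Taylor's formula gives $\nabla_xG=Be$ and $G-G_*=e^\top\tilde Be$, where $B$ and $\tilde B$ are smooth and positive definite. Polyak's method has the form (28), with

$$\Theta=-\frac{e^\top\tilde Be}{\|Be\|^2}\,Be,\qquad\Gamma=\mathbb R^q\setminus\{0\}.$$

Convexity gives $\varepsilon_{k+1}^2\le\varepsilon_k^2-(G-G_*)^2/\|\nabla_xG\|^2$, and (5) follows. Every run that does not terminate finitely is thus in the class of Theorem 1.

For the Barzilai–Borwein method, the state is $y_k=(x_k,x_{k-1})$. The step size is $s^\top s/s^\top\bar Bs$, where $s=x_k-x_{k-1}$ and $\bar B$ is the mean Hessian on the segment between the two points. This is again of the form (28), with $\Gamma=\{s\ne0\}$. Near the solution the step sizes are bounded above and below, so $\|s\|$ is comparable to $\varepsilon_k$, and (6) holds. By [6], there are constants $C$ and $\rho<1$ such that, from any two distinct points close enough to $x_*$, the error after $m$ steps is at most $C\rho^m$ times the initial error. This gives (5) for every convergent run that does not terminate finitely.

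Nonlinear conjugate gradient, limited memory, and Anderson iterations are covered in the same way, provided that they can be written in the form (28), satisfy (5), and keep their normalized errors away from the zeros of their denominators.

The test (3) must be applied to the whole state, including the variables that the output does not use. To see this, take the exact process of Step 2 in the proof of Theorem 2, with $H_k=1$, and regard it as a nonstationary process (4). Let $W_k$ gather $c_k$, $s_k$, $X_k$ and $Y_k$, and use the state $(t_k,t_kW_k,e_k)$ with $t_k=(19/20)^k$. At a tick, write the update of $e$ as $2^{-k/4}(1+u^2)S$. This update is homogeneous of degree zero in the state, with a factor smaller than $t_k$, and all the other updates are homogeneous of degree one. Hence (5) and (6) hold with $y_*=0$. Nevertheless $e_k'\to1$ almost everywhere. By Theorem 1, the other components reveal the failure, but a test on $e_k$ alone does not.

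We end with the limits of these results. Both theorems are asymptotic and assume exact arithmetic. Theorem 1 gives no error bound at a finite tolerance, and no way of recovering the derivative when the differences are unbounded. In Theorem 2, the initial iterate is specially chosen, and we do not claim that the false limit survives a perturbation of that iterate.
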